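# Asymmetric Loss Functions Prevent Memorization of Noisy Labels in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust loss functions are usually justified through minimizers of the population risk. An over-parameterized network, however, is trained on a finite sample, where the risk is minimized by fitting the wrong labels. We prove noise tolerance for the training process itself. Let $c$ be the factor by which clean labels outnumber each wrong label locally, and let $\rho$ be the asymmetry ratio of the loss. Consider gradient flow on clustered data for a ReLU network of any depth and width that has at some time learned the clean labels with a margin. If $c\rho>1$, no wrong label is memorized for an exponentially long time. If the softmax is also given a polynomial tail, none is ever memorized, and the predictions converge to the clean one-hot labels without early stopping or regularization. The threshold $c\rho=1$ is sharp. In a linear model we compute the softmax memorization time, which jumps from linear to exponential in the sample size at this threshold. We also give an end-to-end guarantee for two-layer networks and an approximate all-time guarantee for arbitrary distributions.

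## 1. Introduction

A deep network trained on noisy labels typically learns the clean labels first and memorizes the wrong ones later. A widely used remedy is to change the loss. Ghosh et al. (2017) showed that symmetric losses such as the mean absolute error (MAE) tolerate label noise. Zhang & Sabuncu (2018) and Ma et al. (2020) proposed losses that are easier to fit. Zhou et al. (2021) introduced the larger class of asymmetric losses, and observed that test accuracy decays less during training as their asymmetry ratio grows. New constructions continue to appear (Hu & Ma, 2026; Lemire Paquin et al., 2026).

The noise-tolerance theorems in this line concern population minimizers, and they do not explain that observation. When clean labels dominate, the population minimizer of cross entropy also predicts the clean label. On a finite sample, a large network minimizes every one of these losses by fitting all labels. The benefit of a robust loss must therefore come from the path that training takes.

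Existing analyses of training mostly rely on other mechanisms. These include early stopping (Li et al., 2020), explicit regularization (Hu et al., 2020), and auxiliary parameters for each sample (Liu et al., 2022). Other work identifies settings where memorization occurs but is harmless (Frei et al., 2022; Boncoraglio & Zdeborová, 2026). George et al. (2023) found a regime of a two-cluster model in which a shallow network trained with the hinge loss leaves corrupted points unfitted. To our knowledge, no condition on the loss has been shown to stop a deep network from memorizing.

In this paper we show that asymmetry is such a condition. Our contributions are the following.

- For ReLU networks of any depth and width, $c\rho>1$ preserves the clean labels for an exponentially long time under the softmax, and forever under a polynomially tailed version of it (Theorem 1). The threshold is sharp (Theorem 2).
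- The change of tail is needed. In a linear model, the softmax memorization time is exponential when $c\rho>1$, with an explicit Kullback–Leibler exponent, and at most linear when $c\rho<1$ (Theorem 3).
- For separated classes and instance-dependent noise, a sample size independent of width gives zero test error at all later times (Theorem 4 and Corollary 1). An unbounded asymmetric loss gives an approximate guarantee for every distribution (Theorem 5).

The proofs build on the normalized-margin monotonicity of Lyu & Li (2020), which applies once all training labels are fitted. Here a constant fraction may remain unfitted, so the risk behaves like a sum with both signs. Polynomial tails were studied by Ji et al. (2020) for their implicit bias, and by Wang et al. (2022) to keep importance weights effective. Amid et al. (2019) proposed a heavy-tailed softmax for noisy labels.

## 2. Preliminaries

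### 2.1 Risk Minimization by Gradient Flow

Inputs lie in the unit ball of $\mathbb R^d$, and each has a clean label $y(x)\in[k]$. The learner sees $(x_i,\tilde y_i)_{i\le n}$, and we write $y_i=y(x_i)$. The logits are

$$f(\theta,x)=W_D\,\mathrm{ReLU}(W_{D-1}\cdots\mathrm{ReLU}(W_1x))\in\mathbb R^k,$$

with arbitrary widths. The case $D=1$ covers linear and kernel models. Put

$$N(\theta)=\sqrt2\,(\|\theta\|^2/D)^{D/2}.$$

By the AM–GM inequality, each difference of two logits is $N$-Lipschitz in $x$ and at most $N$ in absolute value. The *clean margins* are

$$m_{ij}=f_{y_i}(\theta,x_i)-f_j(\theta,x_i),\qquad m(\theta)=\min_{i,\ j\ne y_i}m_{ij}.$$

The empirical risk is $\hat R(\theta)=\frac1n\sum_iL(f(\theta,x_i),\tilde y_i)$. A *flow* is any locally absolutely continuous solution of $\dot\theta\in-\partial\hat R(\theta)$, where $\partial$ is the Clarke subdifferential. All layers are trained.

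### 2.2 Label Noise Model

The label of $x$ is changed to $j\ne y(x)$ with probability $\eta_{x,j}$, and $\eta_x=\sum_j\eta_{x,j}$. The noise has *clean level* $c>1$ if $1-\eta_x\ge c\,\eta_{x,j}$ for all $x$ and $j$. It may otherwise depend on $x$ arbitrarily.

### 2.3 Asymmetric Loss Functions

For $\alpha\in[1,\infty]$, we turn logits into probabilities by

$$u_j=\frac{\tau(f_{\max}-f_j)}{\sum_l\tau(f_{\max}-f_l)},\qquad \tau(s)=(1+s/\alpha)^{-\alpha}.$$

The value $\alpha=\infty$ means $\tau(s)=e^{-s}$ and gives the softmax. Write $\lambda(s)=-\tau'(s)/\tau(s)$. This equals $\alpha/(\alpha+s)$ for finite $\alpha$, and $1$ for the softmax.

Except in Section 3.5, the loss is $L(f,\tilde y)=\ell(u_{\tilde y})$, where $\ell$ is analytic on $[0,1]$ and $\ell'<0$. This includes MAE and the losses AGCE, AUL and AEL of Zhou et al. (2021). Define

$$A=|\ell'(1)|,\qquad B=|\ell'(0)|,\qquad\rho=A/B.$$

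For convex $\ell$, the number $\rho$ is their asymmetry ratio, and their Theorems 6 and 8 express asymmetry at clean level $c$ as $c\rho\ge1$. For example, MAE has $\rho=1$, and $\ell(u)=e^{-u/a}$ has $\rho=e^{-1/a}$.

## 3. Noise Tolerance of Gradient Training

This section states the results. Complete proofs are in the supplementary material.

### 3.1 Local Domination of Clean Labels

**Definition 1.** A sample is *$(h,\pi,c)$-clustered* if it can be partitioned into clusters $I$, each of diameter at most $h$ and with a single clean label $y$, such that

$$n_{I,y}\ge\pi n,\qquad n_{I,y}\ge c\,n_{I,j}\quad\text{for all }j\ne y.$$

Here $n_{I,j}$ counts the samples in $I$ with observed label $j$.

This is a version of the clusterable model of Li et al. (2020). The dimension is unrestricted, a class may have many clusters, and the wrong labels may be placed adversarially inside each cluster.

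### 3.2 Asymmetry Prevents Memorization

For $c\rho>1$, set

$$\kappa=1-\frac1{c\rho},\qquad Q=\frac{4k}{\kappa\pi},\qquad b=\frac{32Kk}{\kappa},$$

where $K\ge1$ depends only on $\ell$ and is fixed in (2) below.

**Theorem 1 (No memorization).** *Let the sample be $(h,\pi,c)$-clustered with $c\rho>1$. Suppose that for some $\gamma>0$ a flow satisfies*

$$m(\theta_0)\ge\max\{\gamma N(\theta_0),\ 2Q^{1/\alpha}(b+\log Q)\}.$$

*Put $\gamma'=\frac12Q^{-1/\alpha}\gamma$.*

*(a) If $\alpha<\infty$ and $h\le\kappa\gamma'/(8\alpha)$, then $m(\theta_t)\ge\gamma'N(\theta_t)$ for all $t\ge0$, and $N(\theta_t)\to\infty$. In particular, the prediction on every sample, mislabeled or not, converges to its clean one-hot label.*

*(b) If $\alpha=\infty$ and $hN(\theta_0)\le\kappa/16$, then $m(\theta_t)\ge\gamma'N(\theta_t)$ for all*

$$t\le\frac1{8AkD}\exp\Big(\frac{\kappa\gamma}{32h}\Big).$$

The hypothesis $m\ge\gamma N$ says that early learning has succeeded. It is invariant under rescaling $\theta$, so the other lower bound on $m$ can be met by rescaling. With $\alpha=\log Q$, part (a) requires only $h\le\kappa\gamma/(16e\log Q)$.

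The mechanism is as follows. Relative to the clean labeling, a correct sample adds about $A\tau(m_{ij})$ to the risk, and a mislabeled one subtracts about $B\tau(m_{ij})$. When $c\rho>1$, the correct samples prevail as long as nearby samples have comparable values of $\tau$. Within a cluster, these values differ by a factor of at most $e^{\lambda(m)Nh}$. For the softmax this factor grows with $N$, but $N$ grows very slowly. For a polynomial tail it stays bounded while $m/N$ stays bounded below, and the dominance of correct samples in turn keeps $m/N$ bounded below.

**Theorem 2 (Necessity).** *Let the sample be partitioned into clusters of diameter at most $h$, each with a single clean label $y$. Suppose that for some $\kappa\in(0,1)$ we have $\rho\,n_{I,y}\le(1-\kappa)n_{I,j}$ for all $I$ and $j\ne y$. Let $\theta_0$ satisfy $m\ge32Kk/\kappa$ and $\lambda(m)Nh\le\kappa/8$, and put*

$$\delta=\frac{\kappa B\,\tau(N(\theta_0))}{2\max|\ell'|}.$$

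*(a) At all times, the mislabeled samples give their wrong labels average probability at least $\delta$.*

*(b) If $k=2$ and the inputs are linearly independent, then along some sequence $t\to\infty$, the wrong-label probability tends to $1/2$ or $1$ on at least a $\delta$ fraction of the mislabeled samples.*

For the same $\kappa$, these conditions on $\theta_0$ follow from those in either part of Theorem 1. So under symmetric noise, the long-run behavior changes exactly at the noise rate

$$\eta^*=\frac{(k-1)\rho}{1+(k-1)\rho}.$$

### 3.3 Asymmetry Ratio and Memorization Time

Theorem 1(b) cannot be extended to all times. Take $k=2$, $D=1$, $\theta_0=0$ and

$$x_i=\pm(e_0+he_i)/\sqrt2,\qquad0<h\le1,$$

where $e_0,\dots,e_n$ are orthonormal and the sign is given by the clean label. Flip a fraction $\eta\in(0,\frac12)$ of the labels. Let $T$ be the infimum of the times at which the model strictly prefers a flipped label to the clean one.

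**Theorem 3 (Memorization time).** *Fix $\eta$ and a convex $\ell$, use the softmax, and let $\eta^*=\rho/(1+\rho)$. As $n/h^2\to\infty$,*

$$T=\begin{cases}\exp\Big(\big(\mathrm{KL}(\eta\,\|\,\eta^*)+o(1)\big)\,n/h^2\Big),&\eta<\eta^*,\\[2pt] O(n/h^2),&\eta>\eta^*,\end{cases}$$

*where $\mathrm{KL}$ is the divergence between Bernoulli distributions.*

For MAE, the exponent is the capacity of the binary symmetric channel. In general it increases with $\rho$ and vanishes at the threshold. This agrees with the experiments of Zhou et al. (2021), where a loss just above the threshold still overfits and larger ratios overfit less.

### 3.4 Zero Test Error for All Time

**Assumption 1.** The input distribution $P$ has compact support $\mathcal X$, and different clean classes are at positive distance. For some $a_0,d_0>0$, every open ball of radius $s\le1$ centered in $\mathcal X$ has mass at least $a_0s^{d_0}$. The sample is i.i.d., and the noise has clean level $c$ with $c\rho>1$.

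**Theorem 4 (Noise tolerance).** *Under Assumption 1, for each $\gamma>0$ and $\alpha$ there is a constant $C$, independent of $n$, depth and width, such that the following hold.*

*(a) Let $d_0<\alpha<\infty$. With probability at least $1-Ce^{-n/C}$, every flow with $m(\theta_0)\ge\max\{\gamma N(\theta_0),C\}$ classifies all of $\mathcal X$ correctly at all times. Its predictions converge uniformly to the clean one-hot labels.*

*(b) Let $\alpha=\infty$ and $\Gamma=(n/\log n)^{1/d_0}/C$. With probability at least $1-C/n$, every flow with $m(\theta_0)\ge\max\{\gamma N(\theta_0),C\log n\}$ and $N(\theta_0)\le\Gamma$ classifies all of $\mathcal X$ correctly for $t\le e^{\Gamma}/(CD)$.*

A suitable $\theta_0$ can be computed from the noisy sample. Suppose that the last input coordinate equals $1/\sqrt2$ and serves as a bias. Train a two-layer network of width $M$ as follows.

1. Draw the rows of $W_1$ independently and uniformly from the sphere of radius $M^{-1/2}$.
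2. Minimize the empirical average of the convex loss $\sum_{j\ne\tilde y}(1+f_j)_+$ of Lee et al. (2004) over $\{W_2:\mathbf 1^\top W_2=0,\ \|W_2\|_F\le R\}$.
3. Multiply all weights by a constant $\omega$, drop the constraints, and run the flow on both layers.

**Corollary 1.** *Under Assumption 1 with $d_0<\alpha<\infty$, choose $R$ and then $\omega$ sufficiently large, independently of $n$ and $M$. With probability tending to one as $\min\{n,M\}\to\infty$, the network has zero test error throughout step 3 and converges to the clean one-hot labels.*

The width may be arbitrarily large compared with $n$, so the network can have ample capacity to memorize. Some warm-up is unavoidable in general.

**Proposition 1.** *Let $\ell$ be convex, $k=2$, $D=1$ and $0<p\le\rho/6$. Consider clean data with mass $1-p$ at $(\frac12,0)$ in class 1 and mass $p$ at $(\frac45,\frac35)$ in class 2. These data are linearly separable, but the flow from zero misclassifies class 2 at all times $t>0$.*

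### 3.5 Arbitrary Distributions

A still heavier tail removes the need for clusters, separation and perfect early learning, at the price of an approximate conclusion. For $q\in(0,1)$, $\nu>0$ and $\rho\in(0,1]$, define

$$L(f,\tilde y)=\beta\,\psi(z_-)-\psi(z_+),\qquad z=f_{\tilde y}-\max_{j\ne\tilde y}f_j,$$

where $z_\pm=\max\{\pm z,0\}$, $\psi(s)=(\nu+s)^q-\nu^q$ and $\beta=1/((k-1)\rho)$. For $k=2$, the parameter $\rho$ is again the ratio of the slopes on fitted and unfitted samples.

Let $\mathrm{err}(\theta)$ be the clean test error, with ties counted as errors. Let $\mathrm{err}_\gamma(\theta)$ be the probability that the clean margin of a test point is below $\gamma N(\theta)$.

**Theorem 5 (Distribution-free tolerance).** *Take an i.i.d. sample from any distribution on the unit ball, with noise of clean level $c>1/\rho$. Put $\kappa=1-1/(c\rho)$ and $\eta=\sup_x\eta_x$. With probability at least $1-\delta$, for every width, every flow, all $\gamma\in(0,1]$ and all times $t\ge s$ with $\theta_s\ne0$,*

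$$\mathrm{err}(\theta_t)\le\frac{1+\beta}{\kappa(1-\eta)}\left[\mathrm{err}_\gamma(\theta_s)+q\log\frac1\gamma+\Big(\frac{\nu}{N(\theta_s)}\Big)^q+C\varepsilon_n^{\,q}\right],$$

*where $\varepsilon_n=k\sqrt{(D+\log(2/\delta))/n}$ and $C$ is an absolute constant.*

Take $q=(\log n)^{-1/2}$ and $\nu=1/n$. For fixed $k,D,\gamma,\delta$ and $N(\theta_s)\ge1$, the last three terms vanish as $n\to\infty$. Every iterate then has error within a constant factor of the best earlier margin error, up to $o(1)$.

## 4. Conclusion

The asymmetry condition, originally a statement about population minimizers, is also the threshold at which gradient training of a deep network retains the clean labels. The tail of the output layer determines for how long: exponentially long for the softmax, and forever for a polynomial tail.

The results concern gradient flow and do not cover discrete or stochastic updates, or the boundary case $c\rho=1$. The sample size in Theorem 4 is exponential in the intrinsic dimension $d_0$, and the rate in Theorem 5 is only logarithmic. We have not tested the polynomial tail experimentally.

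---

# Supplementary Material

## A. Basic Properties of the Flow

All our risks are locally Lipschitz and definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. Such functions satisfy $\frac d{dt}\hat R=-\|\dot\theta\|^2$ for almost every $t$ along any flow (Davis et al., 2020, Section 5). Define

$$s_i=-\frac d{d\omega}\Big|_{\omega=1}L(\omega f(\theta,x_i),\tilde y_i),\qquad S=\frac1n\sum_is_i.$$

These are continuous in $\theta$. By homogeneity, $\langle\nabla\hat R,\theta\rangle=-DS$ wherever $\hat R$ is differentiable. Clarke subgradients are convex combinations of limits of gradients, so they satisfy the same identity. Hence $\langle\theta,\dot\theta\rangle=DS$, and Cauchy–Schwarz gives

$$\frac d{dt}\log N=\frac{D^2S}{\|\theta\|^2},\qquad-\frac d{dt}\hat R\ge S\,\frac d{dt}\log N.\tag1$$

This is the inequality used by Lyu & Li (2020).

## B. The Risk Near the Clean Labeling

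Measure the loss relative to the clean one-hot prediction:

$$E_i=\ell(u_{\tilde y_i})-\ell(\mathbb 1[\tilde y_i=y_i]),\qquad E=\frac1n\sum_iE_i.$$

Then $E$ and $\hat R$ differ by a constant. Let $H(s)=s\lambda(s)$, so that $H'=\lambda^2$.

Suppose $m>0$ and fix $i$. For $j\ne y_i$, write $v_j=\tau(m_{ij})$, $H_j=H(m_{ij})$ and $V=\sum_jv_j$. Then $u_{y_i}=1/(1+V)$ and $u_j=v_j/(1+V)$. Direct differentiation gives

$$s_i=\frac{|\ell'(u_{y_i})|}{(1+V)^2}\sum_jv_jH_j\quad\text{if }\tilde y_i=y_i,\qquad s_i\ge-\frac{|\ell'(u_j)|}{1+V}v_jH_j\quad\text{if }\tilde y_i=j\ne y_i.$$

Since $\ell'$ is Lipschitz, there is $K=K(\ell)\ge1$ such that, with $\epsilon=Kk\tau(m)\ge KV$,

$$\begin{aligned}\tilde y_i=y_i:&\quad|E_i-AV|\le\epsilon AV,&&s_i\ge(1-\epsilon)A\textstyle\sum_jv_jH_j,\\ \tilde y_i=j\ne y_i:&\quad|E_i+Bv_j|\le\epsilon Bv_j,&&s_i\ge-(1+\epsilon)Bv_jH_j.\end{aligned}\tag2$$

Define the region

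$$\mathcal G=\{\theta:\ m\ge b,\ \ \lambda(m)Nh\le\kappa/8\}.$$

Since $\alpha\ge1$, we have $m\tau(m)\le1$. Thus $\epsilon\le\kappa/32$ on $\mathcal G$.

**Lemma 1.** *Let the sample be $(h,\pi,c)$-clustered with $c\rho>1$, and put $E_*=\kappa A\pi/2$. On $\mathcal G$,*

$$E_*\tau(m)\le E\le QE_*\tau(m),\qquad S\ge(m-b)\lambda(m)E.$$

*Proof.* Let $G$ be a positive function on $[m,\infty)$ with $|(\log G)'|\le\lambda(m)$. Fix a cluster $I$ with clean label $y$, and a class $j\ne y$. The margins $m_{ij}$ for $i\in I$ differ by at most $Nh$. So each $G(m_{ij})$ is at least $(1-\kappa/8)\bar G$, where $\bar G=\max_{i\in I}G(m_{ij})$.

We have $Bn_{I,j}\le(1-\kappa)An_{I,y}$ and $(1-\frac\kappa8)^2-(1+\frac\kappa8)(1-\kappa)\ge\frac\kappa2$. Therefore

$$\Big(1-\frac\kappa8\Big)A\sum_{i\in I,\ \tilde y_i=y}G(m_{ij})-\Big(1+\frac\kappa8\Big)B\sum_{i\in I,\ \tilde y_i=j}G(m_{ij})\ \ge\ \frac\kappa2A\,n_{I,y}\,\bar G.\tag3$$

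Take $G=\tau$ and sum over $I$ and $j$. By (2), the left sides sum to at most $nE$. One pair $(I,j)$ has $\bar G=\tau(m)$, so $E\ge E_*\tau(m)$. Also, (2) gives $E\le2Ak\tau(m)=QE_*\tau(m)$.

Next put $z=(m-b)\lambda(m)\ge0$ and $G(s)=\tau(s)(H(s)-z)$. For $s\ge m$ we have $H(s)-z\ge b\lambda(m)$. In

$$(\log G)'(s)=-\lambda(s)+\frac{\lambda(s)^2}{H(s)-z},$$

the two terms have opposite signs and magnitude at most $\lambda(m)$. So (3) applies to $G$. Moreover,

$$2\epsilon z\le2Kk\,m\tau(m)\lambda(m)\le\frac\kappa{16}\,b\lambda(m)\le\frac\kappa{16}(H_j-z).$$

By (2), a correctly labeled sample satisfies

$$s_i-zE_i\ge A\sum_jv_j\big[(1-\epsilon)(H_j-z)-2\epsilon z\big]\ge\Big(1-\frac\kappa8\Big)A\sum_jG(m_{ij}).$$

A sample with wrong label $j$ satisfies

$$s_i-zE_i\ge-Bv_j\big[(1+\epsilon)(H_j-z)+2\epsilon z\big]\ge-\Big(1+\frac\kappa8\Big)B\,G(m_{ij}).$$

Summing over $i$ and applying (3) gives $S\ge zE$. ∎

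## C. Proofs of Theorems and Corollaries

### C.1 Proof of Theorem 1

In both parts, $\theta_0$ satisfies the two inequalities defining $\mathcal G$ strictly. In part (a) this uses $\lambda(m)N<\alpha N/m\le\alpha/\gamma'$.

Consider an interval $[0,t]$ on which the flow stays in $\mathcal G$, and define $\mu$ by $E=E_*\tau(\mu)$. Lemma 1 gives $\mu\le m$. Since $Q^{-1/\alpha}\ge1-(\log Q)/\alpha$, at time zero we have

$$Q\tau(m)\le\tau\big(Q^{-1/\alpha}m-\log Q\big),$$

with equality for the softmax. Lemma 1 and the hypothesis now give

$$\mu_0-b\ge Q^{-1/\alpha}m(\theta_0)-\log Q-b\ge\tfrac12Q^{-1/\alpha}m(\theta_0)\ge\gamma'N(\theta_0).$$

As $E$ is positive and nonincreasing, $\mu$ is well defined, nondecreasing and greater than $b$.

The function $(s-b)\lambda(s)$ is increasing, so Lemma 1 gives $S\ge(\mu-b)\lambda(\mu)E>0$. By (1), $N$ increases and

$$\dot\mu=\frac{-\dot E}{\lambda(\mu)E}\ge(\mu-b)\frac d{dt}\log N.$$

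Hence $(\mu-b)/N$ is nondecreasing. As long as the flow stays in $\mathcal G$, we conclude that

$$m\ge\mu\ge b+\gamma'N.\tag4$$

*(a)* Inequality (4) gives $m>b$ and $\lambda(m)Nh<\alpha h/\gamma'\le\kappa/8$. Both constraints remain strict, so the flow never leaves $\mathcal G$.

Suppose $N$ were bounded. Then $m\le N$ would be bounded too. Lemma 1 and (4) would give

$$S\ge\gamma'N(\theta_0)\,\lambda(m)\,E_*\tau(m),$$

which is then bounded below by a positive constant. This contradicts $\frac d{dt}\|\theta\|^2=2DS$. Thus $N\to\infty$, and $m\to\infty$ by (4).

*(b)* By (4), the flow stays in $\mathcal G$ until the first time $t_1$ at which $N=\kappa/(8h)$. We may assume $t_1<\infty$. Let $t_0<t_1$ be the time at which $N=\kappa/(16h)$. Since $N\ge m\ge\sqrt2$,

$$\|\theta_{t_1}\|-\|\theta_{t_0}\|\ge\sqrt D\,(1-2^{-1/D})\ge\frac1{2\sqrt D}.$$

Cauchy–Schwarz, Lemma 1 and (4) then yield

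$$\frac1{4D}\le(t_1-t_0)\int_{t_0}^{t_1}\|\dot\theta\|^2\,dt\le t_1E(\theta_{t_0})\le2Ak\,t_1\,e^{-\kappa\gamma/(32h)}.\qquad∎$$

### C.2 Proof of Theorem 2

Now $An_{I,y}\le(1-\kappa)Bn_{I,j}$, so (3) holds at $\theta_0$ with the roles of correct and wrong labels exchanged. Let $n'$ be the number of mislabeled samples. Taking $G=\tau$, and using (2) and $m_{ij}\le N$, we get

$$-nE(\theta_0)\ge\frac\kappa2Bn'\tau(N(\theta_0)).$$

At any $\theta$, correctly labeled samples have $E_i\ge0$, and mislabeled ones have $E_i\ge-u_{\tilde y_i}\max|\ell'|$. Since $E$ is nonincreasing, part (a) follows.

For (b), choose vectors $x_i^*$ with $\langle x_i^*,x_l\rangle=\mathbb 1[i=l]$. Moving $W_1$ in the direction $W_1x_i(x_i^*)^\top$ rescales the logits of sample $i$ and leaves those of the other samples unchanged. As in Section A, the inner product of $\dot\theta$ with this direction equals $s_i/n$. Therefore

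$$|s_i|\le n\,\|x_i^*\|\,\|\theta\|\,\|\dot\theta\|.$$

The loss is bounded, so $\int_0^\infty\|\dot\theta\|^2dt<\infty$ and $\|\theta_t\|^2=O(1+t)$. It follows that

$$\int_0^\infty\frac{\max_is_i^2}{1+t}\,dt<\infty.$$

Hence $\max_i|s_i|\to0$ along some sequence $t\to\infty$.

For $k=2$, $s_i$ is a continuous function of the margin of sample $i$ and vanishes only at margin zero. Along a subsequence, each margin therefore tends to $0$ or $\pm\infty$. Each wrong-label probability then tends to $0$, $1/2$ or $1$. By (a), at least a $\delta$ fraction of these limits are nonzero. ∎

### C.3 Proof of Theorem 3

Let $\Lambda=n/h^2$, let $\sigma$ be the logistic function, and put $g_\pm(s)=|\ell'(\sigma(\pm s))|\,\sigma'(s)$. By symmetry, the correct samples share a clean margin $m_+$, and the mislabeled ones share a clean margin $m_-$. Define $\xi$ and $\zeta$ by $\xi(0)=\zeta(0)=0$ and

$$\dot\xi=g_+(m_+)/\Lambda,\qquad\dot\zeta=g_-(m_-)/\Lambda.$$

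The flow equations give

$$m_-=\Lambda\big((1-\eta)\xi-\eta\zeta\big)-\zeta,\qquad m_+=m_-+\xi+\zeta.$$

Before time $T$ we have $m_+\ge m_-\ge0$, and

$$\frac{d\xi}{d\zeta}=\chi e^{-\xi-\zeta},\qquad\chi=\frac{|\ell'(\sigma(m_+))|}{|\ell'(\sigma(-m_-))|}\Big(\frac{1+e^{-m_-}}{1+e^{-m_+}}\Big)^2.$$

Convexity gives $\chi\in[\rho,4]$. Also, $\chi\to\rho$ as $m_-\to\infty$, uniformly over $m_+\ge m_-$. Integration gives

$$1+\rho(1-e^{-\zeta})\le e^\xi\le5.$$

Thus $m_-\le\Lambda\log5$, and $m_-\ge0$ forces $\zeta\le(\log5)/\eta$. Since $g_-(s)\asymp e^{-s}$ for $s\ge0$, the time $T$ is finite and

$$T\asymp\Lambda\int_0^{\zeta(T)}e^{m_-}\,d\zeta.\tag5$$

Define the concave function

$$\Phi_\rho(\zeta)=(1-\eta)\log\big(1+\rho(1-e^{-\zeta})\big)-\eta\zeta,\qquad\zeta\ge0.$$

If $\eta\ge\eta^*$, its maximum is $0$. Otherwise its maximum is $\mathrm{KL}(\eta\|\eta^*)$, attained at $\zeta^*=\log(\eta^*/\eta)$.

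*Upper bounds.* Fix $\rho'>\rho$, and choose $m_1>0$ so that $\chi\le\rho'$ whenever $m_-\ge m_1$. Consider an excursion of $m_-$ above $m_1$ that starts at $(\xi_0,\zeta_0)$. Integration gives

$$e^{\xi-\xi_0}\le1+\rho'(1-e^{-(\zeta-\zeta_0)}).$$

So $m_-\le m_1+\Lambda\max\Phi_{\rho'}$ throughout $[0,T]$. If $\eta>\eta^*$, choose $\rho'$ with $\max\Phi_{\rho'}=0$, and (5) gives $T=O(\Lambda)$. If $\eta<\eta^*$, let $\rho'\downarrow\rho$ to get $\limsup\Lambda^{-1}\log T\le\mathrm{KL}(\eta\|\eta^*)$.

*Lower bound.* Let $\eta<\eta^*$ and let $\Lambda$ be large. Then $\dot m_-(0)>0$, so $T>0$. Up to time $T$ we have $m_-\ge\Lambda\Phi_\rho(\zeta)-\zeta$. By concavity, the right side is positive on $(0,\zeta^*]$, so $\zeta(T)>\zeta^*$. Restricting (5) to an arbitrarily short interval ending at $\zeta^*$ gives $\liminf\Lambda^{-1}\log T\ge\Phi_\rho(\zeta^*)$. ∎

### C.4 Proof of Theorem 4

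Take $h\le1$ smaller than the distance between classes. Partition $\mathcal X$ into the Voronoi cells of a maximal $h/2$-separated subset. Each cell has diameter at most $h$, a single clean label, and mass at least $p=a_0(h/4)^{d_0}$. A sample falls in a given cell and keeps its clean label with probability at least $p/k$.

Fix $\varepsilon\in(0,\frac12)$ such that $c'=c(1-\varepsilon)/(1+\varepsilon)$ satisfies $c'\rho>1$. By multiplicative Chernoff bounds, the cells make the sample $(h,p/(2k),c')$-clustered, and every cell is occupied, except with probability at most

$$\frac kp\exp\Big(-\frac{\varepsilon^2np}{3ck}\Big).$$

On this event, $m\ge\gamma'N$ implies that every $x\in\mathcal X$ has clean margin at least $(\gamma'-h)N$.

For (a), $\gamma'$ is a constant multiple of $h^{d_0/\alpha}$. Since $\alpha>d_0$, a sufficiently small fixed $h$ satisfies $h\le\kappa\gamma'/(8\alpha)$, with $\kappa$ computed from $c'$. Apply Theorem 1(a).

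For (b), take $h=(C_1\log n/n)^{1/d_0}$ with $C_1$ large. For large $n$, the failure probability is at most $1/n$, we have $\log Q=O(\log n)$, and $h<\gamma'=\gamma/2$. Apply Theorem 1(b). Enlarging $C$ covers small $n$. ∎

### C.5 Proof of Corollary 1

Because the classes are separated, $F(x)=ke_{y(x)}-\mathbf1$ extends to a smooth function. On the slice of the unit ball with last coordinate $1/\sqrt2$, every smooth function has a representation

$$F(x)=\mathbb E_w\big[a(w)\,\mathrm{ReLU}(\langle w,x\rangle)\big],$$

with $w$ uniform on the unit sphere and $\mathbb E\|a(w)\|^2<\infty$ (Bach, 2017, Section 4). By projecting, we may assume $\mathbf1^\top a=0$. Choose $R^2>\mathbb E\|a\|^2$.

Write the rows of $W_1$ as $w_l/\sqrt M$, and consider the matrix $W_2$ with columns $a(w_l)/\sqrt M$. By the law of large numbers, it is feasible with probability tending to one. By the law of large numbers in $C(\mathcal X;\mathbb R^k)$, its output converges uniformly to $F$.

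Fix $x$, and let $p_j=\Pr(\tilde y=j\mid x)$ and $z_j=(1+f_j)_+$. For feasible $f$ we have $\sum_jz_j\ge k$. The conditional risk in step 2 therefore satisfies

$$\sum_j(1-p_j)z_j\ge(1-p_y)k+\frac{1-1/c}k\,Z(x),\qquad Z(x)=\sum_{j\ne y(x)}z_j.$$

The function $F$ attains the value $(1-p_y)k$.

The hidden features have norm at most one. The standard Rademacher bound for linear classes thus gives uniform convergence over the feasible set, at a rate independent of $M$. Hence the minimizer in step 2 satisfies $\mathbb E_xZ\to0$ in probability as $\min\{n,M\}\to\infty$.

The function $Z$ is $kR$-Lipschitz on each class. By Assumption 1, a single point with $Z>1/2$ would force $\mathbb E_xZ$ to exceed a fixed positive constant. So with probability tending to one, $Z\le1/2$ on $\mathcal X$. In that case $f_j\le-1/2$ for $j\ne y$, and $f_y\ge1/2$. Thus $m\ge1$, while $N\le1+R^2$. Apply Theorem 4(a) with $\gamma=1/(1+R^2)$ and $\omega^2\ge C$. ∎

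### C.6 Proof of Proposition 1

Let $z_1,z_2$ be the values of $f_1-f_2$ at the two points, and write $u_1=\sigma(f_1-f_2)$. For every $\alpha$, the derivative $\sigma'$ is positive and nonincreasing on $[0,\infty)$. Put

$$F_1=(1-p)\,|\ell'(\sigma(z_1))|\,\sigma'(z_1),\qquad F_2=p\,|\ell'(\sigma(-z_2))|\,\sigma'(z_2).$$

Whenever $0\le z_1\le z_2$, convexity gives $F_1/F_2\ge\rho(1-p)/p\ge5$. In that case

$$\tfrac12\dot z_1=\tfrac14F_1-\tfrac25F_2>0,\qquad\tfrac12(\dot z_2-\dot z_1)=\tfrac3{20}F_1-\tfrac35F_2>0.$$

Starting from zero, the flow therefore has $0<z_1<z_2$ for all $t>0$. ∎

### C.7 Proof of Theorem 5

We may assume $\varepsilon_n\le1$. Let $\Psi(z)=z_+^q-\beta z_-^q$. Let $J(\theta)$ and $\hat J(\theta)$ be the population and empirical means of $\Psi(z/N(\theta))$ under the noisy labels. Note that $|z|\le N$.

*Step 1: uniform convergence.* Depth-$D$ ReLU networks whose Frobenius norms have product at most one have Rademacher complexity $O(\sqrt{D/n})$ on the unit ball, for all widths (Golowich et al., 2018, Theorem 1). Each $f_j/N$ is such a network. Since $z$ is $\sqrt2$-Lipschitz in $f$, vector contraction (Maurer, 2016) bounds the complexity of $z/N$ by $O(k\sqrt{D/n})$.

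Replace $\Psi$ by its linear interpolants on $[-\varepsilon_n,0]$ and $[0,\varepsilon_n]$. This changes it by at most $(1+\beta)\varepsilon_n^q$ and makes it $(1+\beta)\varepsilon_n^{q-1}$-Lipschitz. So with probability at least $1-\delta$,

$$\sup_{\theta\ne0}|\hat J-J|\le\tfrac C2(1+\beta)\varepsilon_n^q.\tag6$$

*Step 2: comparison with the error.* Fix $x$ with clean label $y$. Let $p_j=\Pr(\tilde y=j\mid x)$ and $\phi_j=p_j-\beta(1-p_j)$. The clean level and $\rho\le1$ give

$$\phi_y\ge\kappa p_y,\qquad\phi_y-\phi_j\ge(1-1/c)p_y\ge\kappa p_y\quad(j\ne y).$$

Let $a$ be a top-scoring class, and let $g\in[0,1]$ be the gap between the two largest logits divided by $N$. The conditional mean of $\Psi(z/N)$ is at most $g^q\phi_a$. This is always at most $\phi_y$. If $x$ is misclassified, we can take $a\ne y$, and it is at most $\phi_y-\kappa p_y$.

In the other direction, the conditional mean is always at least $-\beta\ge\phi_y-(1+\beta)$. If the clean margin is at least $\gamma N$, it is at least

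$$p_y\gamma^q-\beta(1-p_y)\ge\phi_y-q\log(1/\gamma).$$

With $J^*=\mathbb E\phi_y\ge\kappa(1-\eta)$, we obtain

$$\kappa(1-\eta)\,\mathrm{err}(\theta)\le J^*-J(\theta)\le(1+\beta)\,\mathrm{err}_\gamma(\theta)+q\log(1/\gamma).\tag7$$

*Step 3: monotonicity.* Put $U=-\hat R-\beta\nu^q$. For $v\ge0$ we have

$$0\le v\psi'(v)-q\psi(v)\le q\nu^q,\qquad v^q-\nu^q\le\psi(v)\le v^q.$$

These inequalities give

$$S\ge qU,\qquad\hat J-(1+\beta)(\nu/N)^q\le U/N^q\le\hat J.$$

Suppose $U(\theta_s)>0$. Then $U$ stays positive, and (1) gives $\dot U\ge qU\frac d{dt}\log N$. So $U/N^q$ is nondecreasing, and

$$\hat J(\theta_t)\ge\hat J(\theta_s)-(1+\beta)\big(\nu/N(\theta_s)\big)^q.$$

Combining this with (6) and (7) proves the bound.

Suppose instead that $U(\theta_s)\le0$. Then $\hat J(\theta_s)\le(1+\beta)(\nu/N(\theta_s))^q$. By (6), (7) and $J^*\ge\kappa(1-\eta)$, the claimed bound is at least one, so it holds trivially. ∎
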